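# Rethinking Irregular Time Series Debiasing from the Perspective of Signal Smoothness: A Lipschitz Threshold for Sampling with Memory and Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The basis-function responses of an irregular time series are biased by the way its timestamps were chosen. Weighting by the inverse timestamp density removes this bias, but the guarantee needs (i) long series and (ii) independent timestamps from a fixed density. Clinical records typically have neither property. We determine when the bias can be removed for short series whose sampling reacts to the signal. Each variate is observed asynchronously at an unknown bounded intensity. The intensity may depend in a Lipschitz way on the entire unobserved past of all variates, and in any way on earlier observations. Given a baseline measurement, we prove that the law of an $s$-Hölder signal is identified if and only if $s\ge1$. The positive result needs no instrument, sensitivity parameter or parametric model. Below the threshold, a sampler with memory can exactly imitate Poisson sampling of a different population. When the intensity is also Lipschitz in time and history, we prove that the minimax risk from $N$ series is of order $(\log\log N/\log N)^{s-1}$ for every $s>1$. This rate holds both for one response coefficient and for the whole law of the signal.

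## 1 Introduction

An irregular multivariate time series records a continuous signal at variate-specific times. Li and Chen (2026) observe that many forecasting models summarize such a record by its responses to temporal basis functions. They show that uneven sampling can bias these responses, and they correct the bias with inverse-density weights.

Their analysis leaves two difficulties open. **1) Short series.** The guarantee improves as the length of a single series grows, but their MIMIC benchmark has about 1.5 observations per variate. **2) Reactive sampling.** The timestamps are assumed to be i.i.d. A patient, however, is measured because of how the illness has developed, including the part nobody recorded (*memory*), and because of earlier measurements (*feedback*). Table 1 shows that existing approaches exclude one of these two effects.

**Table 1.** Assumptions under which sampling bias can be removed.

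| Sampling may depend on | Further requirement | Related work |
|---|---|---|
| A fixed density | Series length tends to infinity | Li and Chen (2026) |
| Observed information only | Intensity model | Lin et al. (2004); Vanderschueren et al. (2023) |
| Observed history and current value | Chosen sensitivity parameter | Smith et al. (2022); Yiu and Su (2023) |
| The whole signal | No feedback | Diggle et al. (2010); Kallenberg (2017) |
| **Observed history and the whole hidden past** | **Lipschitz signal, Lipschitz response, baseline** | **This paper** |

We allow both effects and ask whether any method can remove the bias. **The answer is decided by the smoothness of the signal, and the threshold is Lipschitz continuity.** A record with $n$ evenly spread observations determines an $s$-Hölder signal to within $n^{-s}$. It has also passed through $n$ selection steps, each of which can favor the hidden remainder by that amount. The total distortion is therefore of order $n^{1-s}$. We show that this calculation gives both the identification threshold and the minimax rate.

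- **An identification theorem** for sampling with memory and feedback. An explicit formula recovers the law of a Lipschitz signal from the law of its records.
- **A matching impossibility theorem.** Identification fails for every Hölder exponent below one, and more generally whenever the modulus of continuity violates Osgood's condition.
- **The minimax rate** for every $s>1$, with no parametric model for the signal or the sampler. At $s=1$ we prove uniform consistency, but our two bounds do not match.

## 2 Related Work

### 2.1 Density Correction for Irregular Time Series

Basis responses underlie models such as mTAN (Shukla and Marlin, 2021). Li and Chen (2026) prove consistency of inverse-density weighting when the density is known, and use a kernel estimate in practice. Li et al. (2026) apply the same weights to forecast evaluation. Delyon and Portier (2016) obtain rates for integrals weighted by a kernel density estimate. All of these corrections work within one long sample. Proposition 3.3 shows that such corrections cannot succeed for short series.

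### 2.2 Informative Sampling

Work on informative sampling falls into three groups.

**(i)** If sampling depends only on observed information, inverse-intensity weighting applies (Lin et al., 2004; Vanderschueren et al., 2023). This assumption is generally treated as untestable; see Molenberghs et al. (2008) for the discrete-time argument.

**(ii)** The closest work lets the intensity depend on the current unobserved outcome (Smith et al., 2022; Yiu and Su, 2023). The strength of that dependence is supplied by the analyst, and dependence on the unobserved past is excluded. Díaz (2026) studies a longitudinal self-censoring model, and Aue et al. (2026) study Gauss–Markov signals with outcome-dependent dropout.

**(iii)** Without feedback, the record is a Cox process, as in preferential sampling (Diggle et al., 2010). Its law then determines that of its directing measure (Kallenberg, 2017). Schlather et al. (2004) use close pairs of points to detect dependence between marks and locations.

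To our knowledge, neither the threshold nor the rate below was known. Several tools are borrowed. Our formula is the g-formula of Robins (1986), used outside the ignorable setting in which it was derived. The counterexample uses the parity form of secret sharing (cf. Shamir, 1979), on windows that accumulate at time zero as in Tsirelson (1975). The averaging over scales in Appendix C.3 is a standard energy-increment device.

## 3 Preliminaries and Motivation

### 3.1 Problem Definition

The signal is a continuous path $x=(x^1,\dots,x^d):[0,1]\to\mathbb R^d$ with unknown law $P$. We use the maximum norm on $\mathbb R^d$ and write $\|x\|_t=\sup_{u\le t}|x(u)|$.

A *history* $H$ consists of the baseline $x(0)$ and a finite list of observations $(T_j,v_j,x^{v_j}(T_j))$, each giving a time, a variate and a value. Given $x$ and the current history $H$, variate $v$ is observed at intensity $g_v(t,x,H)$. We call the measurable function $g$ the *sampling rule*.

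Let $H_j$ be the history after $j$ observations, and put $T_0=0$. Given $x$, the first $j$ times and variates have density

$$
\Lambda_j=L_1\cdots L_j,\qquad L_j=g_{v_j}(T_j,x,H_{j-1})\exp\Big(-\int_{T_{j-1}}^{T_j}\sum_v g_v(u,x,H_{j-1})\,du\Big).\tag{1}
$$

The *record* is the history at time 1, and the data are $N$ independent records. A *model* is a pair $(P,g)$. Fix $0<a<b$ and $\kappa>0$, and put $\lambda=(a+b)/2$.

**Assumption 3.1.** For all arguments, $a\le g_v\le b$ and
$$|g_v(t,x,H)-g_v(t,x',H)|\le\kappa\|x-x'\|_t .$$

The sampler therefore cannot see the future. It may respond to current values, delayed values, moving averages or running maxima of any variate, observed or not. Its dependence on $t$ and $H$ is unrestricted. The expected number of observations in a record is at most $db$, however large $N$ is.

For rates of convergence we need one more condition.

**Assumption 3.2.** If $H$ and $H'$ list the same variates in the same order, then
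$$|g_v(t,x,H)-g_v(t',x,H')|\le\kappa\big(|t-t'|+|H-H'|_1\big).$$
Here $t,t'$ follow the respective last observations, and $|H-H'|_1$ sums the absolute differences of all times and values.

For $s>0$ put $q=\lceil s\rceil-1$. Let $\mathcal X_s$ be the set of paths whose derivatives of orders $0,\dots,q$ are bounded by 1 and whose $q$-th derivative is $(s-q)$-Hölder with constant 1. Let $\mathcal M_s$ be the set of models that satisfy both assumptions and have $P(\mathcal X_s)=1$.

### 3.2 Basis-Function Responses

Fix a basis function $\phi\ge0$ with $\int_0^1\phi=1$. The mean response of the first variate is
$$c(P)=\mathbb E_P\int_0^1x^1(t)\phi(t)\,dt .$$
We also estimate $P$ itself, in the Wasserstein distance $W_1$ induced by the supremum norm. The minimax risks are
$$
\mathcal R_N(s)=\inf_{\hat c}\sup_{\mathcal M_s}\mathbb E|\hat c-c(P)|,\qquad 
\mathcal R_N^{\rm law}(s)=\inf_{\hat P}\sup_{\mathcal M_s}\mathbb E\,W_1(\hat P,P).
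$$
The response is a 1-Lipschitz function of the path, so $\mathcal R_N\le\mathcal R_N^{\rm law}$. Constants $C$ and $c$ depend only on $a,b,\kappa,d,s,\phi$.

### 3.3 Asymptotic Bias of Per-Series Correction

Kernel density weighting computes a statistic from each record separately. No such statistic can be unbiased, even for straight-line signals.

**Proposition 3.3.** For every statistic $S$ of one record with finite expectations, some model in $\mathcal M_s$ with a deterministic linear signal satisfies $|\mathbb ES-c(P)|\ge c>0$.

*Proof.* See Appendix A.

Averaging $S$ over more records leaves this bias unchanged. **A successful correction must therefore use the other records to decide how each record is weighted.** This motivates the following construction.

## 4 The Forward Chain

We build a synthetic, densely observed series one value at a time. Each value is drawn from the records that happened to follow the same schedule up to that point.

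### 4.1 Observation Slots

Fix $s\ge1$ and an integer $n\ge2$, and put
$$t_i=(i/n)^s\quad(0\le i\le n),\qquad \rho=n^{-s-1}/(2d).$$
For $i\ge1$, divide $(t_i-d\rho,t_i)$ into $d$ slots of length $\rho$, one for each variate. These slots form *block* $i$.

Number all $J=nd$ slots in time order, and let $v_j$ be the variate of slot $j$. Let $\mathcal A_j$ be the event that, for every $l\le j$, the $l$-th observation of the record lies in slot $l$ and concerns variate $v_l$.

### 4.2 Exact Chain

Use the grid with $s=1$.

1. Draw $T_1,\dots,T_J$ independently and uniformly from their slots, and draw $Y_0$ from the baseline law.
2. For $j=1,\dots,J$, draw $Y_j$ from the conditional law of the $j$-th recorded value. The conditioning is on the baseline $Y_0$, the times $T_1,\dots,T_j$, the variates $v_1,\dots,v_j$ and the values $Y_1,\dots,Y_{j-1}$.
3. Interpolate each variate linearly, holding it constant after its last observation.

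Let $P_n$ be the law of the resulting path. It depends only on the law of a record.

### 4.3 Binned Estimator

Replace each recorded value $Y_j$ by its bin $Z_j=\lfloor Y_j/\rho\rfloor$. Define
$$\pi_j(\cdot\mid z)=\Pr\big(Z_j=\cdot\mid\mathcal A_j,\ (Z_0,\dots,Z_{j-1})=z\big),$$
and let $\pi_0$ be the law of $Z_0$. The *binned chain* has these transitions.

The estimator replaces them by empirical frequencies, with an arbitrary choice when no record is available. It maps each generated bin sequence to a fixed path in $\mathcal X_s$ that could have produced that sequence, or to zero if there is none. For $s>1$, the estimate $\hat P$ is the law of this path.

For $s=1$, take $n=2^K$. For each $\ell=1,\dots,K$, repeat the construction using only the blocks at multiples of $2^{-\ell}$, with the same $\rho$. Let $\hat P$ be the average of these $K$ laws.

## 5 Main Results

### 5.1 Identification

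**Theorem 5.1.**

**(a)** Let $g$ satisfy Assumption 3.1. Suppose that the Lipschitz constant $R$ of the path satisfies $\mathbb E_Pe^{\gamma R}<\infty$ for every $\gamma>0$. Then $P_n\to P$ weakly on $C([0,1],\mathbb R^d)$. In particular, two such models with the same record law have the same signal law.

**(b)** Let $\omega$ be continuous, strictly increasing and concave, with $\omega(0)=0$ and
$$\int_0^1\frac{d\epsilon}{\omega(\epsilon)}<\infty .$$
There are two models that satisfy Assumptions 3.1 and 3.2 and have the same record law but different values of $c(P)$. In both, all paths are bounded by 1 and have modulus of continuity $\omega$. In one of them, sampling is Poisson and independent of the signal.

Consequently, the signal law is identified in $\mathcal M_s$ if and only if $s\ge1$.

*Proof.* See Appendices B and D.

Part (a) covers every Gaussian process with Lipschitz paths, since $R$ then has Gaussian tails (Fernique, 1970). It also identifies the optimal forecast under any prescribed observation schedule, because that forecast is determined by $P$.

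Part (b) covers $\omega(\epsilon)=\epsilon^s$ for every $s<1$, and also $\omega(\epsilon)\asymp\epsilon\log^{1+\delta}(e/\epsilon)$ for every $\delta>0$. In particular, signals much smoother than Brownian motion, with zero quadratic variation, can still be unidentifiable.

### 5.2 Minimax Rates

**Theorem 5.2.** For all sufficiently large $N$, both $\mathcal R_N(s)$ and $\mathcal R_N^{\rm law}(s)$ satisfy the following bounds.

| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $0<s<1$ | $c$ | $1$ |
| $s=1$ | $c/\log\log N$ | $C/\sqrt{\log\log N}$ |
| $s>1$ | $c\,(\log\log N/\log N)^{s-1}$ | $C\,(\log\log N/\log N)^{s-1}$ |

For $s\ge1$, the upper bounds are attained by the estimator of Section 4.3 with $n\asymp\log N/\log\log N$.

*Proof.* See Appendices C and D.

The longest of $N$ records has on the order of $\log N/\log\log N$ observations. **The attainable accuracy is therefore set by the longest records.** For $s>1$, learning the whole law of the signal costs no more than learning one response coefficient.

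### 5.3 Role of the Assumptions

**(1) Without feedback**, the Cox process argument of Section 2.2 identifies every continuous signal. The threshold is caused by feedback acting together with dependence on the signal.

**(2) Without a baseline**, even constant signals are not identified. The same failure occurs for linear signals if $g$ may be discontinuous in $x$. Appendix A gives both examples.

**(3) With measurement noise**, Theorem 5.1(a) still gives identification if the noise is additive, independent, ignored by the sampler, and has a known characteristic function with no zeros. One deconvolves the values given the timestamps. We do not treat feedback from noisy values.

## 6 Conclusion

We have determined when sampling bias can be removed from short, asynchronous series whose sampler has both memory and feedback. On the Hölder scale this is possible exactly from Lipschitz smoothness upward, and above the threshold the minimax rate is $(\log\log N/\log N)^{s-1}$.

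The estimator serves to establish this rate and is not proposed as a practical architecture. The lower bound shows that any method claiming a polynomial rate must assume more. Two boundary questions remain open: the exact rate at $s=1$, and identification for non-Lipschitz moduli that satisfy Osgood's condition.

## A Proof of Proposition 3.3

Let all variates except the first be zero and sampled at rate $\lambda$. For $\xi=\pm1$ put $x^1(t)=\xi t$. Let $g^\xi$ sample the first variate at rate
$$\frac{\lambda e^{-\lambda t}}{e^{-\lambda t}+\xi\eta}$$
until its first observation after baseline, and at rate $\lambda$ afterwards. For a small fixed $\eta>0$, both assumptions hold. The probability of no such observation by time $t$ is $(e^{-\lambda t}+\xi\eta)/(1+\xi\eta)$.

Let $\mu_\xi$ be the record law under $g^\xi$, and let $\nu_\xi$ be the record law under the constant rule $\lambda$. On records with such an observation, $(1+\xi\eta)\mu_\xi=\nu_\xi$. On the other records, $(1+\xi\eta)\mu_\xi=(1+\xi\eta e^\lambda)\nu_\xi$ and $\nu_+=\nu_-$. Hence
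$$\sum_\xi\frac{1+\xi\eta}{2}\,\mu_\xi=\frac12\sum_\xi\nu_\xi.\tag{2}$$
The corresponding mixtures of true responses are $\eta\int t\phi(t)\,dt$ and $0$. Integrating $S$ against (2) shows that one of the four biases is at least $\frac\eta2\int t\phi(t)\,dt$. ∎

Identity (2) also proves the claims in Section 5.3(2). If the baseline is not recorded, take $x^1\equiv\xi$ and replace $\xi$ in the rule by $x^1(t)$ clipped to $[-1,1]$. If discontinuous rules are allowed, keep $x^1(t)=\xi t$ and replace $\xi$ by $\operatorname{sign}x^1(t)$.

## B Proof of Theorem 5.1(a)

### B.1 The Chain as a Change of Measure

Define a reference probability $\mathbb P$, with expectation $\mathbb E$, as follows. Draw $x\sim P$ and, independently, uniform times $T_j$ in the slots. Put $Y_0=x(0)$ and $Y_j=x^{v_j}(T_j)$. By (1), for bounded $\Phi$,
$$\mathbb E_{\rm record}[\Phi(H_j);\mathcal A_j]=\rho^j\,\mathbb E[\Phi(H_j)\Lambda_j].\tag{3}$$

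For the exact chain, put $\mathcal Y_j=\sigma(T_1,\dots,T_J,Y_0,\dots,Y_j)$. For the binned chain, put $\mathcal Y_j=\sigma(Z_0,\dots,Z_j)$. In either case set $D_0=1$ and
$$
\bar L_j=\frac{\mathbb E[D_{j-1}L_j\mid\mathcal Y_{j-1}]}{\mathbb E[D_{j-1}\mid\mathcal Y_{j-1}]},\qquad D_j=D_{j-1}\frac{L_j}{\bar L_j},\qquad U_j=D_j-D_{j-1}.
$$
Write $\mathbb E_j$ for expectation under $D_j\mathbb P$.

**Lemma B.1.** We have $\mathbb E[U_j\mid\mathcal Y_{j-1}]=0$. Under $D_J\mathbb P$, the variables generating $\mathcal Y_J$ have the law of the corresponding forward chain.

*Proof.* The first claim follows from the definition of $\bar L_j$. It implies that $D_l\mathbb P$ and $D_j\mathbb P$ agree on $\mathcal Y_j$ whenever $l\ge j$.

The ratio $D_j/\Lambda_j$ is positive and $\mathcal Y_{j-1}$-measurable. Thus the conditional law of step $j$ given $\mathcal Y_{j-1}$ is the same under $D_J\mathbb P$, $D_j\mathbb P$ and $\Lambda_j\mathbb P$. By (3), the last of these is the transition of the chain. In the exact case, the times after $T_j$ play no role because they are independent of $(H_j,\Lambda_j)$.

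All these measures have the same null sets, so the choice of versions of the conditional laws does not matter. ∎

### B.2 An Entropy Bound

Consider the exact chain. For step $j$ in block $i$, let $\hat x_j$ interpolate the observations before step $j$, as in Section 4.2. It is $\mathcal Y_{j-1}$-measurable and satisfies
$$\|x-\hat x_j\|_{t_i}\le2R/n.\tag{4}$$

Replace the path argument of $g$ in $L_j$ by $\hat x_j$, leaving the history unchanged. This gives a $\mathcal Y_{j-1}$-measurable quantity $\hat L_j$. By Assumption 3.1,
$$L_j=\hat L_je^{\theta_j},\qquad|\theta_j|\le C\min(1,R/n).$$
Therefore $D_j/D_{j-1}=e^{\theta_j}/\mathbb E_{j-1}[e^{\theta_j}\mid\mathcal Y_{j-1}]$. Putting $R_j=\mathbb E_{j-1}[R\mid\mathcal Y_{j-1}]$, we obtain
$$|D_j/D_{j-1}-1|\le C(R+R_j)/n.\tag{5}$$

Let $h=\max_l\mathbb E_l\log D_l$, which is finite for each $n$. For $l\ge j$, Lemma B.1 gives $\mathbb E_lR_j=\mathbb E_{j-1}R$. Summing (5) and using $\log y\le y-1$ yields
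$$h\le C_0\max_l\mathbb E_lR.$$
The variational inequality for relative entropy gives, for $V\ge0$ and $\gamma>0$,
$$\mathbb E_lV\le\gamma^{-1}\big(h+\log\mathbb Ee^{\gamma V}\big).\tag{6}$$
Taking $V=R$ and $\gamma=2C_0$ shows that
$$h\le h_0:=\log\mathbb Ee^{2C_0R},\qquad \max_l\mathbb E_lR\le h_0/C_0.\tag{7}$$
Both bounds are independent of $n$.

### B.3 The Bias Vanishes

Let $F$ be a Lipschitz function of the path with $|F|\le1$. Put $F_t=\mathbb E[F\mid x|_{[0,t]}]$. For step $j$ in block $i$, define
$$\Delta_j=F_{t_i}-\mathbb E[F_{t_i}\mid\mathcal Y_{j-1}],\qquad|\Delta_j|\le2 .$$
Because the sampler cannot see the future, $U_j$ is a function of the times and of $x|_{[0,t_i]}$. Lemma B.1 then gives $\mathbb E[U_jF]=\mathbb E[U_j\Delta_j]$. By (5),
$$|\mathbb E_JF-\mathbb EF|\le\frac Cn\sum_{j=1}^J\mathbb E_{j-1}\big[(R+R_j)|\Delta_j|\big].\tag{8}$$

We first show that
$$\frac1n\sum_j\mathbb E|\Delta_j|\longrightarrow0.\tag{9}$$
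The function $t\mapsto\mathbb EF_t^2$ is monotone, so it has at most countably many discontinuities. Fix a continuity point $t\in(0,1)$ and put $i=\lceil nt\rceil$. Orthogonality of martingale increments gives $F_{t_i}\to F_t$ in $L^2$.

For any bounded Lipschitz function $G$ of $x|_{[0,t]}$, and any step $j$ in block $i$,
$$\mathbb E|\Delta_j|\le2\,\mathbb E|F_{t_i}-G(\hat x_j)| .$$
By (4), the upper limit of the right side is at most $2\,\mathbb E|F_t-G(x)|$. Such functions $G$ are dense in $L^1$, so $\mathbb E|\Delta_j|\to0$. Dominated convergence in $t$ proves (9).

Next, for any $M>0$, conditional Jensen's inequality gives
$$\mathbb E_{j-1}[(R+R_j)|\Delta_j|]\le2M\,\mathbb E_{j-1}|\Delta_j|+4\,\mathbb E_{j-1}(R-M)_+ .$$
Apply (6) to $(R-M)_+$, and let first $M$ and then $\gamma$ tend to infinity. This shows that the last term tends to zero as $M\to\infty$, uniformly in $n$ and $j$. Applied to $|\Delta_j|$, inequality (6) gives
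$$\mathbb E_{j-1}|\Delta_j|\le\gamma^{-1}\big(h_0+e^{2\gamma}\,\mathbb E|\Delta_j|\big).$$
By (9), and because $\gamma$ is arbitrary, the average of these terms tends to zero for each fixed $M$. Hence the right side of (8) tends to zero.

Finally, the interpolant of all $J$ observations is within $2R/n$ of $x$. Under $D_J\mathbb P$ it has law $P_n$. By (7),
$$\int F\,dP_n-\mathbb E_JF\to0 .$$
Thus $\int F\,dP_n\to\int F\,dP$ for every bounded Lipschitz $F$. ∎

## C Upper Bounds in Theorem 5.2

For $s<1$, the point mass at the zero path has risk at most 1. From now on let $s\ge1$, and use the binned version of Lemma B.1. An *outcome* is a pair consisting of a path and slot times. To bound $W_1$ it suffices to consider 1-Lipschitz functions $F$ with $|F|\le1$.

### C.1 Bias for $s>1$

We record two estimates, both valid for all $s\ge1$.

**Lemma C.1.** If two outcomes with $x,x'\in\mathcal X_s$ have the same baseline bin and the same bins in blocks $1,\dots,i-1$, then $\|x-x'\|_{t_i}\le Cn^{-s}$.

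*Proof.* Both paths are 1-Lipschitz, so $|x-x'|\le(2d+1)\rho\le Cn^{-s}$ at $t_0,\dots,t_{i-1}$. On the first $q+1$ grid intervals the claim follows from Lipschitz continuity, because their total length is at most $Cn^{-s}$.

For $q+1<l\le i$, consider $[t_{l-q-1},t_l]$. Its grid spacings are at most $s/n$ and are comparable up to a constant depending on $s$. On this interval, $x-x'$ is within $Cn^{-s}$ of a polynomial of degree $q$. That polynomial is $O(n^{-s})$ at the $q+1$ nodes $t_{l-q-1},\dots,t_{l-1}$. By Lagrange interpolation it is $O(n^{-s})$ on the whole interval. ∎

Now suppose that two outcomes have the same bins before step $j$, which lies in block $i$. Their histories differ by at most $Cn\rho$ in $|\cdot|_1$, and their slot times differ by at most $\rho$. Formula (1) and the two assumptions give
$$|\log L_j-\log L_j'|\le C\big(\|x-x'\|_{t_i}+n^{-s}\big).\tag{10}$$

By Lemma C.1, the right side is at most $Cn^{-s}$. Since $\bar L_j$ is a weighted average of $L_j$ over an atom of $\mathcal Y_{j-1}$,
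$$|\log(L_j/\bar L_j)|\le Cn^{-s},\qquad|\log D_j|\le Cn^{1-s}.\tag{11}$$
Thus $|\mathbb E_JF-\mathbb EF|\le Cn^{1-s}$. By Lemma C.1, the reconstructed path is within $Cn^{-s}$ of $x$. The law produced by the true binned chain is therefore within $Cn^{1-s}$ of $P$ in $W_1$.

### C.2 Estimation Error

Let $Q$ and $\hat Q$ be the laws of the true and empirical binned chains. Each $Z_j$ takes at most $M=(3/\rho)^d$ values. Replacing the transitions one at a time gives
$$\|\hat Q-Q\|_{\ell^1}\le\sum_{j=0}^J\sum_zQ(Z_{<j}=z)\,\|\hat\pi_j(\cdot\mid z)-\pi_j(\cdot\mid z)\|_{\ell^1}.$$

Fix $j$ and $z$. The number $m$ of records available for this transition is binomial with parameters $N$ and $p$. By (1) and (3),
$$p\ge(a\rho)^je^{-db}\,\mathbb P(Z_{<j}=z).$$
Given $m$, the expected $\ell^1$ error is at most $2\sqrt{M/(m+1)}$. Also, $\mathbb E(m+1)^{-1}\le1/(Np)$. By (11) we have $Q\le C\mathbb P$, and Cauchy–Schwarz gives $\sum_z\mathbb P(Z_{<j}=z)^{1/2}\le M^{j/2}$. Combining these facts,
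$$\mathbb E\|\hat Q-Q\|_{\ell^1}\le C\sum_{j=0}^J\Big(\frac{M^{j+1}}{N(a\rho)^j}\Big)^{1/2}\le\frac{n^{C_1n}}{\sqrt N}.\tag{12}$$

Let $n$ be the largest power of two with $n^{C_1n}\le N^{1/4}$. Then $n\asymp\log N/\log\log N$, and the risk is at most $C(n^{1-s}+N^{-1/4})$. This proves the upper bound for $s>1$.

### C.3 The Critical Case $s=1$

Here (11) only shows that $D_j$ is bounded. We gain a further factor by averaging over scales.

Write $n=2^K$, and realize all $K$ chains with the same reference path and slot times. Let $\mathcal G_{m,t}$ be generated by the baseline bin and the bins of the blocks at multiples of $2^{-m}$ in $(0,\min(t,1)]$. Put
$$F_{m,t}=\mathbb E[F\mid\mathcal G_{m,t}],\qquad p_m(t)=\|F_{m+1,t}-F_{m,t}\|_{L^2}.$$
For every $t$, orthogonality gives $\sum_{m<K}p_m(t)^2\le1$.

Fix a level $\ell$, and let $D_j,U_j$ refer to its chain. The argument for (11), with mesh $2^{-\ell}$, gives $D_j\le C$ and $|L_j/\bar L_j-1|\le C2^{-\ell}$. Consider step $j$ in the block at $\tau=i2^{-\ell}$.

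**Claim.** For $\ell\le m\le K$ and $t\ge\tau$, the variable $U_j$ varies by at most $C2^{-m}$ on each atom of $\mathcal G_{m,t}$.

On such an atom, the paths agree to within $C2^{-m}$ on $[0,\tau]$, and $\bar L_1,\dots,\bar L_j$ are constant. By (10), each of $\log L_1,\dots,\log L_j$ varies by at most $C2^{-m}$. Hence $D_{j-1}$ varies by at most $C2^{\ell-m}$. The claim follows from $U_j=D_{j-1}(L_j/\bar L_j-1)$.

For $t\in[\tau,\tau+2^{-\ell})$, decompose
$$F=F_{\ell,\tau}+\sum_{m=\ell}^{K-1}(F_{m+1,t}-F_{m,t})+(F-F_{K,t}).$$
The $m$-th increment has conditional mean zero given $\mathcal G_{m,t}$, and the last term has conditional mean zero given $\mathcal G_{K,t}$. By Lemma B.1, $U_j$ is orthogonal to $F_{\ell,\tau-2^{-\ell}}$. The claim therefore gives
$$|\mathbb E[U_jF]|\le C\Big(2^{-\ell}\|F_{\ell,\tau}-F_{\ell,\tau-2^{-\ell}}\|_{L^2}+\sum_{m=\ell}^{K-1}2^{-m}p_m(t)+2^{-K}\Big).$$

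Average over $t$ and sum over the $d2^\ell$ steps. The first terms are martingale increments, so Cauchy–Schwarz bounds their total by $C2^{-\ell/2}$. Including the reconstruction error $C2^{-\ell}$, the bias at level $\ell$ is at most
$$C\Big(2^{-\ell/2}+2^{\ell-K}+\sum_{m=\ell}^{K-1}2^{\ell-m}\int_0^2p_m(t)\,dt\Big).$$
The sum of these bounds over $\ell\le K$ is at most
$$C\Big(1+\int_0^2\sum_{m<K}p_m(t)\,dt\Big)\le C\sqrt K .$$
The average of the $K$ laws thus has bias at most $C/\sqrt K$, uniformly in $F$. Bound (12) applies at every level. With the same choice of $n$, we have $K\asymp\log\log N$. ∎

## D Proof of Theorem 5.1(b) and the Lower Bounds

We hide one bit in the signal at a sequence of scales. The sampler reads the bit from a fine scale. It then cancels the evidence about that bit before the observer has enough observations to read the next, coarser scale.

Only the first variate is used. The others are zero and are sampled at rate $\lambda$. Below, $x$ denotes the first variate, and "observation" means an observation of it after baseline.

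### D.1 The Signal

Choose $u\in(0,1)$ with $\int_u^1\phi>0$. Let $\psi$ be a smooth bump supported in $(0,1)$, with $0\le\psi\le1$ and $\psi(1/2)=1$. Let $\psi_0$ be smooth, zero on $[0,u]$ and positive on $(u,1]$.

The parameters are $K\in\mathbb N\cup\{\infty\}$, $\theta\in(0,1]$ and widths $\epsilon_\ell$. Put $\alpha_\ell=\theta2^{-\ell}$, and suppose that
$$\sum_{\ell=1}^K(2^\ell\epsilon_\ell+\alpha_\ell)\le u.\tag{13}$$
*Window* $\ell$ consists of $2^\ell$ cells of width $\epsilon_\ell$, and it is followed by a *gap* of length $\alpha_\ell$. Place these intervals consecutively in $[0,u]$, with larger $\ell$ earlier. If $K=\infty$, they accumulate at zero.

Draw a bit $\xi\in\{-1,1\}$. Independently for each window, draw one sign per cell, uniformly subject to their product being $\xi$. On a cell of window $\ell$, let $x$ be its sign times $\alpha_\ell$ times the bump $\psi$ rescaled to that cell. After time $u$, let $x=\xi\psi_0$. Elsewhere, let $x=0$.

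Let $P^0$ be the law of this path for uniform $\xi$, and put $P^1=(1+\eta\xi)P^0$, with $\eta$ chosen below. Any proper subset of the signs in a window is independent of $\xi$. In particular,
$$c(P^1)-c(P^0)=\eta\int_0^1\psi_0\phi>0.\tag{14}$$

### D.2 The Sampler

For an arbitrary path $x$, let $y_1,\dots,y_{2^\ell}$ be its values at the cell midpoints of window $\ell$. Define
$$\beta_\ell(x)=\Big(\prod_i\operatorname{sign}y_i\Big)\min\big(\alpha_\ell,|y_1|,\dots,|y_{2^\ell}|\big).$$
This function is 1-Lipschitz in the supremum norm. Indeed, if the sign products for two paths are opposite, then some $y_i$ and $y_i'$ have opposite signs, and the two minima sum to at most $|y_i-y_i'|$. The other cases are immediate.

Let $B_t(x)$ start at zero, move linearly from $\beta_{\ell+1}(x)$ to $\beta_\ell(x)$ during gap $\ell$, and stay constant elsewhere. For finite $K$, set $\beta_{K+1}=0$. Then $B_t(x)$ is 1-Lipschitz for $\|\cdot\|_t$ and 2-Lipschitz in $t$.

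On the paths of Section D.1, $B_t(x)=\xi A_t$, where $A_t\in[0,1]$ is deterministic and 1-Lipschitz. It equals $\alpha_{\ell+1}$ during window $\ell<K$, and it equals $\alpha_1$ after time $u$.

Fix a small $\delta\in(0,1]$ and put $\eta=e^{-\lambda}\delta\theta/2$. Define a function $r(t)$ of the timestamps by $r(0)=\eta$ and
$$
\dot r=\lambda\min(r,\delta A_t)\ \text{ between observations},\qquad r\mapsto(r-\delta A_t)_+\ \text{ at an observation}.
$$
The function $e^{-\lambda t}r(t)$ is nonincreasing, so $0\le r\le1/2$. With $\sigma=\operatorname{sign}B_t(x)$ and $r=r(t-)$, set
$$g_1(t,x,H)=\lambda\Big(1-\frac{\sigma\min(r,\delta|B_t(x)|)}{1+\sigma r}\Big).\tag{15}$$

We check the assumptions. Expression (15) is within $2\lambda\delta$ of $\lambda$. It is $2\lambda\delta$-Lipschitz in $B_t$ and $4\lambda$-Lipschitz in $r$.

The flow of $r$ has speed at most $\lambda\delta$, and over a time $\Delta$ it expands distances by at most $e^{\lambda\Delta}$. Each jump is 1-Lipschitz in $r$ and $\delta$-Lipschitz in its time. Induction over the observations shows that $r$ is $C\delta$-Lipschitz in $t$ and in the timestamps, with the $\ell^1$ distance. Thus Assumptions 3.1 and 3.2 hold for a sufficiently small $\delta$ that does not depend on $K$ or $\theta$.

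**Lemma D.1.** If $K=\infty$, the models $(P^0,\lambda)$ and $(P^1,g)$ have the same record law. If $K<\infty$ and $n=2^K$, the total variation distance between their record laws is at most $\lambda^n/(4\,n!)$.

*Proof.* The density of the path and the timestamps under the second model, relative to the first, is $w(1)$, where
$$w(t)=(1+\eta\xi)\prod_{T_i\le t}\frac{g_1(T_i)}\lambda\,\exp\Big(-\int_0^t(g_1-\lambda)\Big).$$
Between observations, $\dot w=-(g_1-\lambda)w$. At an observation, $w$ is multiplied by $g_1/\lambda$. By (15), the function $1+\xi r$ satisfies the same equations and has the same initial value. Hence $w=1+\xi r$, and the likelihood ratio of the record is
$$1+r(1)\,\mathbb E_{P^0,\lambda}[\xi\mid\text{record}].\tag{16}$$

Suppose that window $\ell<K$ contains at least $2^\ell$ observations. Each of them lowers $e^{-\lambda t}r(t)$ by at least $e^{-\lambda}\delta\alpha_{\ell+1}$, or sends it to zero. Since
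$$2^\ell e^{-\lambda}\delta\alpha_{\ell+1}=\eta,$$
we get $r(1)=0$. A single observation after time $u$ has the same effect, because $e^{-\lambda}\delta\alpha_1=\eta$.

Suppose instead that there is no observation after $u$ and that every window $\ell$ contains fewer than $2^\ell$ observations. Then every window has an unobserved cell. Given the timestamps, the recorded values are independent of $\xi$, so the conditional expectation in (16) is zero.

The ratio (16) can therefore differ from 1 only if $K$ is finite and window $K$ contains at least $n$ observations. It then differs by at most $1/2$. Under Poisson sampling, this event has probability at most $\lambda^n/n!$. ∎

### D.3 Exact Non-identification

Take $K=\infty$ and $\epsilon_\ell=\omega^{-1}(C_2\alpha_\ell)$, where $C_2=2\|\psi'\|_\infty$ and $\theta$ is small.

By concavity, $\omega(y)\ge\omega(\epsilon_\ell)\min(1,y/\epsilon_\ell)$, so each bump has modulus $\omega/2$. Scale $\psi_0$ so that it is bounded by 1 and also has modulus $\omega/2$. The supports are disjoint, so every path is bounded by 1 and has modulus $\omega$.

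Comparison with an integral, followed by Fubini's theorem, gives
$$\sum_{\ell\ge1}2^\ell\epsilon_\ell\le2C_2\theta\int_0^{C_2\theta}\frac{\omega^{-1}(y)}{y^2}\,dy\le2C_2\theta\int_0^1\frac{d\epsilon}{\omega(\epsilon)} .$$
Thus (13) holds for a small fixed $\theta$. Lemma D.1 and (14) prove Theorem 5.1(b). Taking $\omega(\epsilon)=\epsilon^s$ proves the lower bound in Theorem 5.2 for $s<1$.

### D.4 Lower Bounds for $s\ge1$

Take $K$ finite and $\epsilon_\ell=(C_3\alpha_\ell)^{1/s}$. For a large constant $C_3$ and a small fixed $\psi_0$, each bump and $\psi_0$ lie in $\frac12\mathcal X_s$ whenever $\epsilon_\ell\le1$. Their supports are disjoint, so all paths lie in $\mathcal X_s$.

Condition (13), which also ensures $\epsilon_\ell\le1$, follows from
$$\theta+(C_3\theta)^{1/s}\sum_{\ell=1}^K2^{\ell(1-1/s)}\le u .$$
We may therefore take
$$\theta=c/K\quad(s=1),\qquad\theta=c\,2^{-K(s-1)}\quad(s>1).$$

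Let $n=2^K$ be the smallest power of two with $n!\ge N\lambda^n$. For large $N$, we have $n\asymp\log N/\log\log N$ and $K\asymp\log\log N$.

By Lemma D.1, the laws of $N$ records under the two models are within $1/4$ in total variation. By (14), their responses differ by at least $c\theta$. Le Cam's two-point inequality gives $\mathcal R_N(s)\ge c\theta$. This is $c/\log\log N$ for $s=1$ and $c(\log\log N/\log N)^{s-1}$ for $s>1$, which completes the proof of Theorem 5.2. ∎
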